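# Complexity of Theory Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

The *margin* of an example in a logical domain theory is the number of deletions, counted along each branch of a proof, needed to reverse its classification. We ask how hard margins are to determine, and at what cost a theory can be rewritten so that every margin exceeds an $\varepsilon$ fraction of its depth. Our main result is that stable information is shallow. For fixed $\varepsilon$, every theory of size $S$ agrees on all examples of such margin with a formula of depth $2^{O(\sqrt{\log S\log\log S})}$. Margins can be approximated in the same amount of space, and this is optimal unless all of P has subpolynomial space. We then show, with no complexity assumption, that the worst-case size needed to stabilize a negation-free theory of size $s$ and depth $d$, without introducing negation, is
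$$s^{\Theta\left(1+\log d/\log(\varepsilon^{-1}\log s)\right)}.$$
For fixed $\varepsilon$, polynomial size can therefore be guaranteed exactly when the depth is polylogarithmic.

## 1. Introduction

This paper studies *theory stabilization*. We are given a domain theory, and we seek an equivalent theory in which any argument for a wrong classification must rely on many flawed components. We wish to know how large the new theory must be, and what kind of knowledge a small theory can hold in this protected form.

The question grows out of the work of Argamon-Engelson and Koppel (1998). They call an example *stable* if no revision to the suspect components of a theory changes its classification, and they make this notion the basis of theory patching. Their definition depends on a set of trusted components. When nothing is trusted, one must instead ask how much revision a classification survives. We measure this by counting deletions of antecedent literals, or of clauses, along the branches of a wrong proof or refutation.

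In circuit complexity such deletions are called *short-circuit errors* (Kleitman, Leighton, & Ma, 1997). Formulas can be protected against a constant fraction of them on each path at polynomial cost (Kalai, Lewko, & Rao, 2012; Braverman, Efremenko, Gelles, & Yitayew, 2019). For general circuits, Efremenko et al. (2022) achieved size $s^{O(\log s)}$, and Kalai and Saxena (2025) achieved polynomial size for polylogarithmic depth. These constructions come from interactive coding with little memory. In a related communication model, Fathollahi, Haeupler, Resch, and Wootters (2024) argue informally that existing methods cannot avoid a logarithmic memory overhead.

Our lower bound is not tied to a method of construction. It applies to every negation-free theory that defines the right concept with the required margin. Note, however, that the work on circuits limits the errors on *all* paths, while we count only those inside the wrong proof. The two conventions agree for formulas. In general ours demands more, and corresponds to an adversary who places errors as the evaluation proceeds. Our upper bound holds under both conventions, and our lower bound is claimed only under ours.

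In Section 2 we show that the stable information in any theory, with or without negation, is captured by a shallow theory, and we use this to approximate margins. In Section 3 we determine the cost of stabilization, and conclude that the bounds of Section 2 are tight.

## 2. Measuring Stability

We first define margins and express them by a game. We then prove the main theorem in Section 2.2 and turn it into an algorithm in Section 2.3. Logarithms are to base 2.

### 2.1 Defining the problem

#### 2.1.1 Theories

A **theory** $\Gamma$ is a rooted directed acyclic graph. Its internal nodes are **OR nodes** (propositions) and **AND nodes** (clauses), which need not alternate. Its leaves are constants, primitive propositions, or negated primitive propositions. Internal negations can be moved to the leaves by De Morgan's laws.

The **size** of $\Gamma$ is its number of nodes, and its **depth** is the length of a longest path from the root. It is **binary** if no node has more than two children, and **negation-free** if no leaf is negated.

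An **example** $E$ assigns truth values to the primitive propositions. It is **covered**, written $\Gamma(E)=T$, if the root evaluates to true. A **proof** of $E$ is a subgraph that contains the root, one edge out of each of its OR nodes, all edges out of each of its AND nodes, and only true leaves. A **refutation** is defined dually. A **branch** is a path from the root to a leaf.

#### 2.1.2 Revisions

Deleting an antecedent literal removes an edge out of an AND node. Deleting a clause removes an edge out of an OR node. Every internal node must keep at least one edge, and a node that loses any edge is **revised**.

**Definition 1** *Let $\mathrm{gen}(E)$ be the least $\theta$ such that, after some antecedent literals are deleted, $E$ has a proof with at most $\theta$ revised nodes on each branch, or $\infty$ if there is no such $\theta$. Define $\mathrm{spec}(E)$ dually, using deleted clauses and refutations. One of these numbers is $0$, and the other is the **margin** of $E$.*

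> **Example.** Take the clauses $R\leftarrow P\wedge Q$, $P\leftarrow a\wedge b$ and $Q\leftarrow a\wedge c$. If only $a$ is false, deleting both appearances of $a$ gives a proof with one revised node on each branch, so the margin is 1. If $b$ is also false, we must delete $P$ from the first clause and $a$ from the third, so the margin is 2.

In the **evaluation game**, a token moves from the root to a leaf. The **prover** moves it at OR nodes and wins at true leaves. The **refuter** moves it at AND nodes and wins at false leaves. A player **overrules** the opponent by making a move in the opponent's place. Games with such disturbances are also used in controller synthesis (Dallal, Neider, & Tabuada, 2016).

**Lemma 1** *The least number of overrulings with which the prover can force a win is $\mathrm{gen}(E)$. For the refuter it is $\mathrm{spec}(E)$.*

**Proof.** Given a proof as in Definition 1, the prover keeps the token inside it, overruling only at revised nodes.

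Conversely, let $\kappa(v)$ be the number of overrulings that the prover needs from $v$. It is $0$ at true leaves and $\infty$ at false ones. With $v'$ ranging over the children of $v$, it is $\min\kappa(v')$ at an OR node and
$$\min\{\max\kappa(v'),\ 1+\min\kappa(v')\}$$
at an AND node. Choose a child minimizing $\kappa$ at each OR node. At each AND node where the second term is smaller, delete all edges except one to such a child. Along the resulting subgraph $\kappa$ never increases, and it decreases at every revised node. If $\kappa(\text{root})$ is finite, this gives a proof with at most that many revised nodes on each branch. The argument for the refuter is dual. □

#### 2.1.3 Margins

**Definition 2** *The **margin problem** $\mathrm{MARGIN}_\varepsilon$ is:*

**Given:** *a theory $\Gamma$ of depth $D$ and an example $E$,*

**Find:** *$g,h\in\{0,\dots,D,\infty\}$ with $g\le\mathrm{gen}(E)\le g+\varepsilon D$ and $h\le\mathrm{spec}(E)\le h+\varepsilon D$.*

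The recurrence in Lemma 1 solves this problem in polynomial time. For $\varepsilon=0$ it includes deciding whether $E$ is covered, which is P-complete even for binary negation-free theories (Goldschlager, 1977).

### 2.2 Reducing the depth of a theory

**Theorem 1 (Stable information is shallow)** *Let $\Gamma$ have size at most $S$ and depth at most $D$, where $1\le D<S$. Let $0<\varepsilon\le1$, and let $k$ be a positive integer. There is a theory $\Gamma^*$, whose leaves are constants and leaves of $\Gamma$, with*
$$\text{depth }\big(O(k\varepsilon^{-1}\log S)\big)^k\quad\text{and size }2^{O(kS^{2/k}\log^2S)},$$
*such that for every example $E$,*
$$\Gamma(E)=T\ \Longrightarrow\ \Gamma^*(E)=T\ \Longrightarrow\ \mathrm{gen}(E)\le\varepsilon D,$$
*where $\mathrm{gen}$ refers to $\Gamma$. In particular, $\Gamma^*$ agrees with $\Gamma$ on all examples of margin greater than $\varepsilon D$.*

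The idea is that the prover names a few *landmarks* in his proof. From a node close to a landmark, a few overrulings reach that landmark. Below a node far from all landmarks, the proof is small for a long distance, and that part can be treated recursively. Landmarks that meet all large neighborhoods come from graph algorithms (Ullman & Yannakakis, 1991; Thorup & Zwick, 2005). Guessing intermediate results and checking them in parallel goes back to Nepomnjaščiĭ (1970).

**Proof.** We first arrange the theory in levels. Make a copy $(v,i)$ of each node $v$ at each level $i=0,\dots,D$. For $i<D$, its children are the copies at level $i+1$ of the children of $v$. If $v$ is a leaf, its only child is $(v,i+1)$. The game from $(\text{root},0)$ is unchanged, and there are $N\le S^2$ nodes. Write $|v|$ for the level of a node of this graph, and put
$$\lambda=\lceil\log N\rceil,\qquad w=\lfloor N^{1/k}\rfloor+1,\qquad M=2w\lambda+1,\qquad r=\lceil k/\varepsilon\rceil .$$

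*The construction.* Let $W$ be a set of nodes at a level $b$, and let $|u|<b$. We define conditions $A_j(u,W)$ for $0\le j\le k$. The condition $A_0$ is always false. For $j\ge1$, $A_j(u,W)$ holds if there is a set $Y$ of at most $M$ nodes, at levels in $[|u|,b)$, such that $u\in Y$ and every $z\in Y$ is *supported*. The members of $Y$ are the landmarks.

An OR node $z$ is supported if some child satisfies $R_z$, and an AND node $z$ is supported if every child does. The condition $R_z(v)$, which also depends on $j$, $W$ and $Y$, is defined for $|z|<|v|\le b$, deepest level first. With $\tau=|v|-|z|$, it holds if either

1. a path of length at most $\tau/r$, possibly zero, leads from $v$ to $Y\cup W$; or
2. for some level $c$ with $|v|+\tau/r<c\le b$, we have $A_{j-1}\big(v,\{v':|v'|=c,\ R_z(v')\}\big)$.

Let $\Gamma^*(E)$ be the value of $A_k((\text{root},0),W_E)$, where $W_E$ consists of the copies at level $D$ of the true leaves.

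*Soundness.* We show by induction on $j$ that if $A_j(u,W)$ holds, the prover can force the token from $u$ into $W$ with at most $j(b-|u|)/r$ overrulings. This is vacuous for $j=0$.

The prover plays in phases, each starting at a landmark $z$. Since $z$ is supported, he can ensure without overruling that the next node satisfies $R_z$. Suppose the token is at a node $v$ satisfying $R_z$.

- In case 1, he moves it along the given path with at most $\tau/r$ overrulings. The phase ends, either in $W$ or at a deeper landmark.
- In case 2, by induction, he reaches a node at level $c$ that satisfies $R_z$, with at most $(j-1)(c-|v|)/r$ overrulings.

The uses of case 2 occupy disjoint ranges of levels, so together they cost at most $(j-1)(b-|u|)/r$. Case 1 is used once per phase, and its $\tau$ is at most the length of the phase. These uses together cost at most $(b-|u|)/r$. This proves the claim, and Lemma 1 gives the second implication of the theorem.

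*Completeness.* A *proof of $u$ from $W$* is a proof with root $u$ in which the nodes at level $b$ are treated as leaves, those of $W$ being true. We show by induction on $j$ that if some such proof $\Pi$ has fewer than $w^j$ internal nodes, then $A_j(u,W)$ holds. This is vacuous for $j=0$, since $u$ is internal.

For $v\in\Pi$ and $c\le b$, let $\Pi(v,c)$ be the set of nodes at levels less than $c$ that are reachable from $v$ within $\Pi$. Call this set *large* if it has at least $w^{j-1}$ elements. There are at most $N^2$ large sets, and each contains more than a $1/w$ fraction of the internal nodes of $\Pi$. We can therefore repeatedly pick a node lying in at least a $1/w$ fraction of the large sets not yet met. Since $N^2(1-1/w)^{2w\lambda}<1$, at most $2w\lambda$ picks meet them all. Let $Y$ consist of these nodes and $u$.

Fix $z\in Y$. We claim that $R_z(v)$ holds for all $v\in\Pi$ with $|v|>|z|$, and argue deepest level first. Let $c$ be the least level of a node of $Y\cup W$ reachable from $v$ within $\Pi$. If $c-|v|\le\tau/r$, case 1 applies. Otherwise $\Pi(v,c)$ misses $Y$, so it has fewer than $w^{j-1}$ elements. These are the internal nodes of a proof of $v$ from nodes of $\Pi$ at level $c$, all of which are already known to satisfy $R_z$. By the induction on $j$, case 2 applies.

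Since $Y\subseteq\Pi$, every landmark is thus supported. As $w^k>N$, the first implication of the theorem follows.

*Depth and size.* The definition of $A_j$ is itself an AND/OR graph over the variables "$v\in W$". It has an OR over $Y$, an AND over $z$, and one node expressing support. Below these, each $R_z(v)$ is an OR of constants, variables, and copies of $A_{j-1}$ whose inputs are further nodes $R_z(v')$.

Passing from $R_z(v)$ to $R_z(v')$ multiplies $\tau$ by more than $1+1/r$. Since $1\le\tau<2^\lambda\le(1+1/r)^{r\lambda}$, a path meets at most $r\lambda$ of these nodes. The depth $\Delta_j$ of $A_j$ therefore satisfies
$$\Delta_0=0,\qquad \Delta_j\le3+r\lambda(1+\Delta_{j-1}),$$
so $\Delta_k<(5r\lambda)^k$. There is one copy of $A_{j-1}$ for each choice of $(Y,z,v,c)$, and there are $N^{O(M)}$ choices. The total size is $N^{O(kM)}=2^{O(kw\lambda^2)}$. □

For fixed $\varepsilon$ and $\delta>0$, a constant $k$ gives polylogarithmic depth and size $2^{O(S^\delta)}$. Taking $k$ to be a small multiple of $\log S/\log\log S$ gives depth $S^\delta$ and quasi-polynomial size. Between these lies the following.

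**Corollary 1** *For fixed $\varepsilon$, $\Gamma^*$ can be taken to be a binary formula of depth $2^{O(\sqrt{\log S\log\log S})}$.*

**Proof.** Take $k=\lceil\sqrt{\log S/\log\log S}\rceil$. Replace each node by a balanced binary tree, which multiplies the depth by at most the logarithm of the size, rounded up. Then unfold the graph into a tree. □

### 2.3 Determining margins

**Theorem 2 (Margin approximation)** *For fixed $\varepsilon>0$, $\mathrm{MARGIN}_\varepsilon$ is solvable on theories of size $S$ in space $2^{O(\sqrt{\log S\log\log S})}$.*

**Proof.** With $k$ as in Corollary 1, we can evaluate $\Gamma^*(E)$ depth first without writing down $\Gamma^*$. The current node is described by the at most $\Delta_k$ choices leading to it. Each choice is a set $Y$, a node or a level, and takes $O(M\lambda)$ bits. Case 1, and the depth of $\Gamma$, are decided by reachability tests in space $O(\lambda^2)$ (Savitch, 1970). The total is within the stated bound.

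For $0\le\theta\le D$, form a theory $\Gamma_\theta$ with nodes $[v,j]$ for $0\le j\le\theta$, and root $[\text{root},\theta]$. Leaves and OR nodes are copied for each $j$. If $v$ is an AND node with children $v'$, put
$$[v,j]=\bigwedge_{v'}[v',j]\ \vee\ \bigvee_{v'}[v',j-1],$$
omitting the last disjunction when $j=0$. This theory has size at most $2S^2$ and depth at most $2D$. It turns up to $\theta$ overrulings into ordinary moves of the prover. Hence it covers $E$ if $\mathrm{gen}(E)\le\theta$, and a win in it with $e$ overrulings gives $\mathrm{gen}(E)\le\theta+e$.

Apply Theorem 1 to $\Gamma_\theta$ with $\varepsilon/2$. Return the least $\theta$ for which $\Gamma_\theta^*(E)=T$, or $\infty$ if there is none. This is a correct value of $g$, because $\mathrm{gen}(E)$ is at most $D$ whenever it is finite. The value $h$ is found dually. □

## 3. Theory Stabilization

### 3.1 Defining the problem

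A theory of depth $D$ is **$\varepsilon$-stable** if every example has margin greater than $\varepsilon D$. Two theories are **equivalent** if they cover the same examples.

**Definition 3** *The **theory stabilization problem** is:*

**Given:** *a binary theory $\Gamma$ of size at most $s$ and depth at most $d\le s$, and a rate $0<\varepsilon\le1/42$,*

**Find:** *an $\varepsilon$-stable theory equivalent to $\Gamma$.*

Throughout this section $s$ is sufficiently large, and $K=\log(\varepsilon^{-1}\log s)$.

### 3.2 Hardness

By Theorem 1, it is enough to find a concept that shallow theories cannot express, even at exponential size. The next lemma is a version of the monotone depth hierarchies of Raz and McKenzie (1999) and of de Rezende, Nordström, and Vinyals (2016). We prove it in the range of parameters that we need, using the partition method of Göös, Pitassi, and Watson (2017) as simplified by Lovett, Meka, Mertz, Pitassi, and Zhang (2022).

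We also use Janson's inequality (Janson, Łuczak, & Ruciński, 2000, Chapter 2). Consider independent random bits and a family of events, each saying that all bits in some nonempty set are 1. Let $\mu$ be the sum of their probabilities. Let $\bar\Delta$ be the sum of the joint probabilities over ordered pairs of events whose sets intersect, equal pairs included. Then the probability that no event occurs is at most $\exp(-\mu^2/(2\bar\Delta))$.

**Lemma 2** *Let $n=2^b$ be sufficiently large, and let $1\le\ell\le\sqrt n$. There is a binary negation-free theory of size $O(n^{17})$ and depth $O(\ell b^2)$ such that every equivalent negation-free theory of depth at most $\ell$ has size greater than $2^{\sqrt n/5}$.*

**Proof.** Let $V$ consist of layers $0,\dots,(\ell+1)b$, each a copy of $\{0,1\}^b$, so that $|V|\le n^2$. The successors of $a_1\cdots a_b$ are $a_2\cdots a_b0$ and $a_2\cdots a_b1$ in the next layer. Fix a vertex $o$ in layer 0.

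From a vertex in a layer at most $\ell b$ there are $n$ paths of length $b$, and they end at distinct vertices. Call the vertex *clear* for $Q\subseteq V$ if at least half of these paths avoid $Q$, endpoints included. A random path from a random vertex of a layer is uniformly distributed in each layer that it visits, so it meets $Q$ with probability at most $|Q|/n$. If $|Q|<n/4$, more than half of the layer is therefore clear. We obtain:

$(\ast)$ If $v$ lies in a layer at most $(\ell-1)b$ and is clear for $Q$, and $|Q'|<n/4$, then some path of length $b$ from $v$ avoids $Q$ and ends at a vertex clear for $Q'$.

*The theory.* Let $m=n^5$. For $i,i',i''\in[m]$, take the clauses
$$\begin{aligned}
\text{root}&\leftarrow P(o,i)\wedge e(i),\\
P(v,i)&\leftarrow P(v',i')\wedge P(v'',i'')\wedge e(v,i,i',i'')&&\text{if $v$ has successors $v',v''$,}\\
P(v,i)&\leftarrow e(v,i)&&\text{if $v$ is in the last layer.}
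\end{aligned}$$
The propositions $e(\cdot)$ are primitive, and each clause has its own. In binary form this theory has the stated size and depth.

For $x\in[m]^V$, let $E_x$ make a primitive true exactly when every $P(v,i)$ in its clause has $i=x_v$. This example is covered.

For $y\in\{0,1\}^{V\times[m]}$, give each $P(v,i)$ the value $y(v,i)$ and give the root the value false. Let $E^y$ make each primitive true unless that would violate its clause. All clauses then hold with the root false, so $E^y$ is uncovered.

*The invariants.* Suppose that an equivalent negation-free theory has depth at most $\ell$ and size at most $2^t$, where $t=\sqrt n/5$. We walk down from its root. After $j$ steps we have a node $u$, a set $X$ of vectors $x$, a set $Y$ of vectors $y$, a set $Q\subseteq V$, and a path $\pi$ from $o$, such that:

- (a) $u$ is true on $E_x$ for all $x\in X$, and false on $E^y$ for all $y\in Y$.
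- (b) All $x\in X$ agree on $Q$. For $v\in Q$ and $y\in Y$, we have $y(v,x_v)=0$ exactly when $v\in\pi$.
- (c) For $I\subseteq V\setminus Q$, no value of $x|_I$ is taken by more than a $(2/m)^{|I|}$ fraction of $X$.
- (d) $|X|\ge m^{|V|}(2/m)^{|Q|}2^{-j(t+1)}$, and $Y$ contains at least a $2^{-jn^{3/2}}$ fraction of all $y$.
- (e) $\pi$ has at most $jb$ edges and ends at a vertex clear for $Q$.

Initially $X$ and $Y$ contain all vectors, $Q$ is empty, and $\pi=(o)$. Since $|X|\le m^{|V|-|Q|}$, the first part of (d) implies $|Q|\le j(t+1)<n/4$.

*An AND node.* Some child is false on at least a $2^{-t}$ fraction of $Y$. Move to it and restrict $Y$ accordingly.

*An OR node.* We remove *pieces* from $X$ as long as at least half of $X$ remains. To form a piece, choose a child that is true on at least a $2^{-t}$ fraction of the remainder, and let $X_1$ be that part of the remainder. Choose a maximal $I\subseteq V\setminus Q$ for which some value $\alpha$ of $x|_I$ is taken by at least a $(2/m)^{|I|}$ fraction of $X_1$. The piece is $\{x\in X_1:x|_I=\alpha\}$.

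With $Q\cup I$ in place of $Q$, each piece satisfies (c) by maximality, and satisfies the first part of (d) for $j+1$. In particular $|Q\cup I|<n/4$. For each piece, use $(\ast)$ to extend $\pi$, avoiding $Q$, to a vertex clear for $Q\cup I$. Condition (b) is unaffected on $Q$, and it prescribes the bits $y(v,\alpha_v)$ for $v\in I$. Say that $y$ *fits* the piece if it has these bits.

The statement that $y$ fits some piece is a DNF formula. Making all its literals positive cannot decrease the probability that it is false for uniform $y$. To see this, treat one bit $\xi$ at a time. For fixed truth values $F,G,H$, the expression $F\vee\xi G\vee\xi H$ is false for at least as many values of $\xi$ as $F\vee\xi G\vee\bar\xi H$.

Let $X'$ be the union of the pieces. The positive formula is true whenever some $x\in X'$ has $y(v,x_v)=1$ for all $v\notin Q$. For this family of events, (c) and $|X'|\ge|X|/2$ give
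$$\frac{\bar\Delta}{\mu^2}\le2\sum_{\emptyset\ne I\subseteq V\setminus Q}2^{|I|}(2/m)^{|I|}\le2\big((1+4/m)^{|V|}-1\big)\le\frac{16}{n^3}.$$
So at most an $e^{-n^3/32}$ fraction of all $y$ fit no piece. Since $Y$ has density at least $2^{-n^2}$, at least half of $Y$ fits some piece.

There are at most $(2n^7+1)^n\le2^{n^{3/2}-1}$ distinct prescriptions of at most $n$ bits. Hence some one piece is fitted by at least a $2^{-n^{3/2}}$ fraction of $Y$. Move to its child, adopt the piece, its set $Q\cup I$ and its path, and keep the $y$ that fit. All invariants hold.

*A leaf.* Within $\ell$ steps we reach a leaf, which by (a) is a primitive proposition. It is true on every $E_x$, so by (c) all vertices mentioned in its clause lie in $Q$. It is false on $E^y$, so under $y$ the head of its clause is false and the other antecedents are true.

For a root clause this contradicts (b), since $o\in\pi$. For a clause with head $P(v,i)$, (b) says that $v$ is on $\pi$ and no successor of $v$ is. Thus $\pi$ ends at $v\in Q$, contradicting (e). □

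**Theorem 3 (Hardness of stabilization)** *For $\log s\le d\le s$, there is a binary negation-free theory of size at most $s$ and depth at most $d$ for which every equivalent $\varepsilon$-stable negation-free theory has size $s^{\Omega(1+(\log d)/K)}$. This holds even if only the uncovered examples are required to have the stated margin.*

**Proof.** Let $C$ be a large absolute constant. If $\log d<CK$, the claim is a bound of $s^{\Omega(1)}$, and a conjunction of $\lfloor s/2\rfloor$ primitives suffices.

Otherwise $d\ge(\log s)^C$. Apply Lemma 2 with $\ell=\lfloor d^{1/40}\rfloor$ and with $n$ the largest power of 2 not exceeding $s^{1/18}$. The resulting theory has size at most $s$ and depth at most $d$. Every negation-free equivalent of size at most $2^{s^{1/40}}$ has depth greater than $d^{1/40}$.

Let $\Gamma'$ be a negation-free equivalent of size $S$ whose uncovered examples have the required margin. We may assume $S\le s^{\log s}$, since otherwise we are done. Apply Theorem 1 to $\Gamma'$ with $k=\lceil100\log S/\log s\rceil$. The result is negation-free and equivalent to $\Gamma'$. Its size is at most $2^{O(s^{1/50}\log^5s)}\le2^{s^{1/40}}$, and its depth is $2^{O(kK)}$.

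It follows that $k=\Omega((\log d)/K)$. For large $C$ this forces $k\ge2$, and then $\log S/\log s\ge k/200$. □

### 3.3 Tractability

The matching construction uses the checkpoints of interactive coding (Schulman, 1992; Haeupler, 2014), which Efremenko et al. (2022) brought to circuits. The idea of saving size by increasing depth is due to Kalai and Saxena (2025). We give a version that achieves our form of stability for all $d$ and $\varepsilon$.

**Theorem 4 (Stabilization)** *Every binary theory $\Gamma$ of size at most $s$ and depth at most $d$ has an equivalent binary $\varepsilon$-stable theory of size $s^{O(1+(\log d)/K)}$, all of whose leaves are leaves of $\Gamma$.*

**Proof.** Put $B=\min\{s,\lfloor(\varepsilon^{-1}-18)/12\rfloor\}\ge2$ and $m=\lceil\log s/\log B\rceil$. Let $k$ be the least positive integer with $(m(B-1))^k\ge d$. Either $B=s$ and $k\le2$, or $B=\Theta(1/\varepsilon)$ and $\log(m(B-1))=\Omega(K)$. Thus $k=O(1+(\log d)/K)$. Let $\theta=B^{2km}\le s^{4k}$.

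We call the nonnegative integers *positions* and write them in base $B$. A position is *active* if it is less than $\theta$ and has exactly $k$ nonzero digits, all in even places. There are $\binom{km}{k}(B-1)^k\ge d$ active positions. For $y>0$, let $\mathrm{low}(y)$ be the largest power of $B$ dividing $y$, and let $\mathrm{par}(y)$ be $y$ with its lowest nonzero digit set to zero.

*The game.* A state consists of a step number, an objection count for each player, a *cursor* $q$, a set of *stored* positions, and a node $g_y$ of $\Gamma$ for each stored $y$. We write $p$ for the largest stored position. Initially $q=0$, only $0$ is stored, and $g_0$ is the root.

In each step the prover says whether he objects, the refuter says whether she objects, and the owner of $g_p$ picks a child. If $g_p$ is a leaf, the pick is $g_p$ itself. Only the first $(B+1)\theta$ objections of each player count. Then:

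1. If an objection counts, set $q\leftarrow\max\{q-1,0\}$. If now $q$ is stored and $q<p$, discard $p$.
2. Otherwise, if $q<p$, set $q\leftarrow q+1$.
3. Otherwise, set $q\leftarrow p+1$ and store $q$. Let $g_q$ be the pick if $q$ is active, and a copy of $g_{q-1}$ if not. Discard every $y>0$ with $y+2\,\mathrm{low}(y)\le q$.

The game lasts $(4B+6)\theta$ steps. At most $2(B+1)\theta$ of them use rule 1, so at the end $p\ge q\ge2\theta$. All active positions have then been passed, and $g_p$ is a leaf, which decides the game.

Representing each step by three levels of nodes gives a binary theory of depth $D=(12B+18)\theta$. Note that $\varepsilon D\le\theta$.

*The invariants.* At all times:

- (a) $q\le p$, and no stored position lies in $[q,p)$.
- (b) If $y>0$ is stored, then $p<y+2\,\mathrm{low}(y)$ and $\mathrm{par}(y)$ is stored.

Only the assertion about $\mathrm{par}$ under rule 3 needs an argument. The position $\mathrm{par}(p+1)$ is obtained from $p$ by setting low digits to zero, so it is stored. If $z=\mathrm{par}(y)>0$, then $z+2\,\mathrm{low}(z)\ge y+2\,\mathrm{low}(y)$, so $z$ survives whenever $y$ does.

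*Size.* The step number, the counts, $q$ and $p$ take $\theta^{O(1)}$ values. Given $p$, (b) leaves at most two candidates for storage with each value of $\mathrm{low}$, so there are $\theta^{O(1)}$ stored sets. Also $g_y=g_{\mathrm{par}(y)}$ unless $(\mathrm{par}(y),y]$ contains an active position. We show that at most $6k$ stored $y$ are exceptions.

Let $y$ be one, with $\mathrm{low}(y)=B^j$. Above place $j$ it agrees with an active position that has a further nonzero digit. So it has fewer than $k$ nonzero digits there, no two adjacent.

By (b), $y$ is $p_j$ or $p_j-B^j$, where $p_j$ is $p$ rounded down to a multiple of $B^j$. Let $J$ be the place of the lowest nonzero digit of $p_j$. Then $y$ agrees with $p$ above $J$, so $J$ is one of the $k$ highest nonzero places of $p$. If $J>j$, then $y$ has digit $B-1$ in places $j,\dots,J-1$, which forces $J-j\le2$. This leaves at most $3k$ values of $j$ and $6k$ values of $y$. The size is therefore $\theta^{O(1)}s^{6k}=s^{O(k)}$.

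*Stability.* Fix an example. Call a node of $\Gamma$ *good* if it has the same value as the root, and call the player who wins $\Gamma$ the *defender*. We show that the defender wins the new game despite $\theta$ overrulings.

An *episode* begins when none is in progress and rule 3 stores a bad node, at some active position $\beta$. It ends when $p<\beta$. Outside episodes all stored nodes are good. The defender objects exactly during episodes, and otherwise picks a good child when she owns $g_p$. All children of a good node owned by her opponent are good, so an episode can begin only with an overruling.

Suppose that the defender's objections have all counted so far. Consider an episode, finished or not, in which $f$ steps have contained an overruling, including the opening step. The cursor started at $\beta-1$ and has risen at most $f$ times. Hence $p\le\beta-1+f$ throughout.

Let $B^j$ be the least power of $B$ that is at least $f$, and let $i$ be $\beta-1$ rounded down to a multiple of $B^j$. By (b), $i$ was stored when the episode began. Rule 3 has not discarded it, because $p<i+2B^j$. Rule 1 has discarded only positions at least $\beta$. By (a), the cursor stays above $i$ while the episode lasts, and is at least $i$ when it ends. The number of steps of the episode that use rule 1 is thus at most
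$$f+(\beta-1-i)<f+B^j\le(B+1)f.$$

Outside episodes the defender's count rises only when she is overruled. During an episode, therefore, her count is less than $(B+1)\theta$, and her next objection also counts. By induction the analysis applies throughout the game.

An episode in progress has $p\le\beta-1+\theta<2\theta$, so none is in progress at the end. The final leaf is good, and the defender wins. By Lemma 1, the new theory is equivalent to $\Gamma$ and all its margins exceed $\theta$. □

**Corollary 2 (Cost of stabilization)** *For $\log s\le d\le s$ and $0<\varepsilon\le1/42$, the worst-case size of stabilization within negation-free theories is*
$$s^{\Theta\left(1+\log d/\log(\varepsilon^{-1}\log s)\right)}.$$
*For fixed $\varepsilon$, this is polynomial exactly when $d=(\log s)^{O(1)}$, and it is $s^{\Theta(\log s/\log\log s)}$ for unrestricted depth.*

**Proof.** Combine Theorems 3 and 4. □

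### 3.4 Discussion

The construction shows that the results of Section 2 cannot be improved. Take the theory of Lemma 2 with $\ell=\lfloor\sqrt n\rfloor$. Every equivalent binary negation-free theory has depth $\Omega(\sqrt n)$. Yet it has a $1/42$-stable equivalent of size $S=2^{O(\log^2n/\log\log n)}$. Corollary 1 is therefore optimal for negation-free theories, up to the constant in the exponent. A similar argument applies to algorithms.

**Theorem 5 (Hardness of margin approximation)** *Fix $0<\varepsilon\le1/42$, and suppose that some problem in P cannot be solved in space $n^{o(1)}$. Then $\mathrm{MARGIN}_\varepsilon$ cannot be solved in space $2^{o(\sqrt{\log S\log\log S})}$, and it is neither in NC nor P-hard under logspace reductions.*

**Proof.** Given a binary theory of size $s$ and an example, apply Theorem 4 with $d=s$. States have names of polylogarithmic length, and their successors are computable in polylogarithmic space. By Savitch's theorem, the reachable states can be listed in polylogarithmic space.

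In the resulting instance of $\mathrm{MARGIN}_\varepsilon$, every correct answer has $g=0$ exactly when the example is covered. Its size $S$ satisfies $\sqrt{\log S\log\log S}=O(\log s)$. The excluded space bound would thus solve a P-complete problem in space $s^{o(1)}$.

Membership in NC would give polylogarithmic space, which has just been excluded. P-hardness would put all of P in space $n^{o(1)}$, by Theorem 2. □

If negation is allowed in the stabilized theory, our size lower bound is conditional. Suppose that, for some fixed $\varepsilon$, every theory could be stabilized in size $s^{o(\log s/\log\log s)}$. Corollary 1 would then give every Boolean circuit of size $s$ an equivalent formula of depth $s^{o(1)}$. An unconditional superpolynomial bound would, by Theorem 4, separate nonuniform NC from P/poly.

## 4. Conclusions

Any theory can be replaced by one of subpolynomial depth without losing a classification that survives a constant rate of deletions. Conclusions that need long chains of dependent inference are therefore fragile in every small theory. Within negation-free theories we have determined the cost of protecting them, up to a constant in the exponent, as a function of size, depth and deletion rate. Unless all of P has subpolynomial space, approximating margins lies strictly between NC and the P-hard problems.

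Two questions remain. Our stabilized theories may be much deeper than the originals, and we have not determined the best size when their depth is also prescribed. We have also not addressed the question with which Argamon-Engelson and Koppel close, on the convergence of patching to a target theory.
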